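# Social Welfare Equilibria in Pairwise Kidney Exchange Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the kidney exchange game of Carvalho, Lodi, Pedroso and Viana, hospitals or countries choose their internal pairwise exchanges, and an independent agent then arranges as many exchanges between players as possible. With two players, a pure Nash equilibrium maximizing the number of transplants is known to be computable in polynomial time. We extend this result to any number of players, provided that the graph of players who can exchange with each other is bipartite and that ties are broken by priorities or, more generally, by a concave index rule. Under a priority rule, the guarantee fails for every non-bipartite graph of players. A three-player instance has no pure equilibrium under any tie-breaking rule, which refutes the general multi-player theorem stated by Carvalho and Lodi. For two players, we characterize the Pareto frontier of the pure equilibria, improve any given equilibrium to a socially optimal one in polynomial time without harming either player, and prove that the endpoints of the frontier are NP-hard to compute.

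## 1 Introduction

A kidney patient may have a willing donor with whom she is incompatible. Two such patient-donor pairs can swap donors if each donor suits the other patient. A pool of pairs is thus a graph whose edges are the possible swaps, and a plan with the largest number of transplants is a maximum matching [9]. Only these pairwise exchanges are considered here.

**Multi-Agent Kidney Exchange.** When hospitals or countries merge their pools, each of them still cares mainly about its own patients. A central mechanism that makes truthful reporting a dominant strategy must sacrifice transplants [1]. Carvalho, Lodi, Pedroso and Viana [5] proposed a decentralized alternative, the $N$-player kidney exchange game ($N$-KEG). Each player selects her internal exchanges, and an independent agent (IA) completes the plan with a maximum number of exchanges between different players.

For two players, they proved that a *social welfare equilibrium* (SWE), that is, a pure Nash equilibrium (NE) whose outcome is a maximum matching, exists and can be found in polynomial time. They also showed that every other NE is dominated by a SWE. The procedure in their report is proved to terminate, without a polynomial bound. They left open the characterization of the Pareto frontier of the equilibria and the extension to more players.

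With three or more players, utilities depend on how the IA breaks ties. Carvalho and Lodi [4, Theorem 1.2 of the arXiv version] state that a SWE exists, and is computable in polynomial time, for every $N$ and every deterministic tie-breaking rule. We will see that this statement is false. Related models include rejection-proof mechanisms [3], where a player may modify a proposed plan, and a leader-follower game in which the follower maximizes the total number of transplants [10].

**Our Contributions.** We address both questions of [5].

Join two players if some exchange between them is possible, and call the result the *player graph*. If this graph is bipartite and the IA uses an *index rule* (a class defined in Section 2 that contains all priority orders of the players), one weighted matching computation gives a SWE (Theorem 3.4). This covers two players, a hub with any number of partners, and every tree of bilateral agreements. For an arbitrary player graph and an index rule, the same computation gives a social optimum at which no deviation multiplies a player's utility by more than $3/2$.

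For priority rules, the bipartite graphs are exactly the player graphs that guarantee a NE (Corollary 3.8). For the triangle, we give an instance with 15 pairs that has no NE under any tie-breaking rule (Theorem 3.7).

For two players, we show that the Pareto frontier of the NE is a full integer segment. At each endpoint, one player gets the most she could obtain by committing to her strategy first, if her opponent breaks ties in her favor (Theorem 5.1). The proof is algorithmic, and it makes the dominance theorem of [5] polynomial (Corollary 4.8). Computing an endpoint, however, is NP-hard (Theorem 5.2).

**Organization of the Paper.** Section 2 sets up the game and the matching tools. Section 3 treats the existence of equilibria for $N$ players. Section 4 computes dominant equilibria for two players, and Section 5 describes the Pareto frontier. Section 6 concludes.

## 2 Definitions and preliminaries

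An instance is a graph $G=(V,E)$ with a partition $V=V^1\cup\dots\cup V^N$. The edges inside $V^p$ form the set $E^p$ of *internal* edges of player $p$. The other edges are *external* and form $E^I$. Let $\nu$ be the size of a maximum matching of $G$. For a matching $M$, let $V(M)$ be the set of covered nodes, and call the other nodes *exposed*. Put
$$M^p=M\cap E^p,\qquad u_p(M)=|V(M)\cap V^p|,\qquad \iota(M)=\sum_p|M^p|.$$

A strategy of $p$ is a matching in $E^p$. Given a profile of strategies, the IA adds a maximum matching of external edges among the nodes still uncovered. A *rule* specifies which such matching is added for each profile. The union $M$ of all chosen edges is the *outcome*, and $p$ receives $u_p(M)$. A profile is a NE if no player gains by changing her strategy alone. It is a SWE if, in addition, $|M|=\nu$. All equilibria in this paper are pure.

An *index rule* is given by rational numbers $\delta_p(1)\ge\dots\ge\delta_p(|V^p|)$ for each player $p$, no value being shared by two players. Among its maximum matchings, the IA selects one whose outcome maximizes
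$$g(M)=\sum_p\sum_{k=1}^{u_p(M)}\delta_p(k).$$
It is a *priority rule* if each $\delta_p$ is constant, with larger values meaning higher priority. As another example, $\delta_p(k)=t_p-k+p/(N+1)$ steers each player towards an integer target $t_p$, in the spirit of [2].

We use freely that weighted matching problems can be solved in polynomial time [7]. The symbol $\oplus$ denotes symmetric difference.

A *route* for $M$ is an $M$-alternating path $P=(v_0,\dots,v_{2r})$, $r\ge0$, with $v_0$ exposed. Its nodes are *even* or *odd* according to their index. The matching $M\oplus P$ has the size of $M$ and exposes $v_{2r}$ in place of $v_0$. The reverse of $P$ is a route for $M\oplus P$.

**Lemma 2.1** *Let $L\subseteq V$ contain exactly one end of every external edge. Let $P$ be a route for $M$ that starts in $L$ and whose internal edges lie inside $L$. Then $\iota(M\oplus P)-\iota(M)$ is $0$ if $P$ ends in $L$, and $1$ otherwise.*

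**Proof.** In each of the two matchings, the number of external edges on $P$ equals the number of covered nodes of $P$ outside $L$. This number is unchanged if $P$ ends in $L$, and drops by one otherwise. The total number of edges is unchanged. $\square$

Let $D$ be the set of nodes exposed by at least one maximum matching, and let $Y$ be the set of nodes outside $D$ with a neighbor in $D$. Call the components of $G[D]$ *blocks*. These sets are computable in polynomial time.

**Theorem 2.2 (Gallai–Edmonds, see [7])** *In every block, a maximum matching matches all nodes but one among themselves.*

The remaining node is the *base* of the block. It is exposed or matched to a node of $Y$.

**Property 2.3** *Let $M$ be a maximum matching.*

*i. A route lies in $D\cup Y$, and its nodes in $Y$ are odd. It starts at a base, and it enters a block only along the edge of $M$ that joins $Y$ to the base of that block.*

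*ii. If two routes $P$ and $R$ with different origins meet, then the first node of $R$ that lies on $P$ belongs to $Y$.*

**Proof.** Each even node can be exposed by a maximum matching, so it lies in $D$. An odd node therefore lies in $Y$ or in the block of its predecessor. In the first case, the next node is a base. In the second case, the base of the block has already been visited, by induction, so the next edge stays in the block. This proves *i*.

By *i*, a block visited by both routes has a matched base, and both routes pass through the partner of that base before entering the block. This proves *ii*. $\square$

## 3 Nash equilibria and social welfare for $N$ players

In Section 3.1 we construct a SWE for bipartite player graphs and index rules. In Section 3.2 we show that an odd cycle of players can destroy all equilibria.

### 3.1 Existence of a social welfare equilibrium

Fix an index rule. Call a matching *canonical* if it maximizes $(|M|,\iota(M),g(M))$ lexicographically. Favoring internal edges is an idea of [1] and [5, Section 5]. What remains is to control how the IA reacts to a deviation, and for this we compare matchings along chains of players.

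Let $M$ be a maximum matching and $M'$ any matching. A *chain from $p$ to $q$* is a sequence $P_1,\dots,P_r$, $r\ge 1$, of components of $M\oplus M'$, together with distinct players $p=p_0,\dots,p_r=q$, such that $P_i$ is a route for $M$ from $V^{p_{i-1}}$ to $V^{p_i}$ and $u_q(M')<u_q(M)$.

**Lemma 3.1** *If $u_p(M')-u_p(M)=k>0$, then there are $k$ edge-disjoint chains starting from $p$.*

**Proof.** For each path component of even length, draw an arc from the owner of its $M$-exposed end to the owner of its other end. Since $M$ is maximum, a path component of odd length has both ends exposed by $M'$. Hence, at every player $i$, the outdegree minus the indegree is at least $u_i(M')-u_i(M)$. By flow decomposition, there are $k$ arc-disjoint simple directed paths from $p$ to players whose indegree exceeds their outdegree. These paths are chains. $\square$

**Lemma 3.2** *Suppose that $u_p(M')>u_p(M)$ and $u_q(M')<u_q(M)$. Let the utilities of $\hat M$ arise from those of $M$ by moving one unit from $q$ to $p$. Let the utilities of $\hat M'$ arise from those of $M'$ by moving one unit from $p$ to $q$. Then $g(\hat M)>g(M)$ or $g(\hat M')>g(M')$.*

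**Proof.** Otherwise, since $p$ and $q$ share no index value,
$$\delta_p(u_p(M'))\le\delta_p(u_p(M)+1)<\delta_q(u_q(M))\le\delta_q(u_q(M')+1)<\delta_p(u_p(M')),$$
which is impossible. $\square$

**Lemma 3.3** *A canonical matching $M$ can be computed in polynomial time. All canonical matchings give the same utilities, and the outcome of the profile $(M^1,\dots,M^N)$ is canonical.*

**Proof.** Let $\Delta=1+\sum_{p,k}|\delta_p(k)|$. Give weight $|V|\Delta$ to external edges and $(|V|+1)\Delta$ to internal edges. For each $p$ and $1\le k\le|V^p|$, add a node joined to all of $V^p$ by edges of weight $-\delta_p(k)$. The best extension of a matching $M$ of $G$ to one that covers $V$ uses the new nodes with $k>u_p(M)$. Up to a constant, its weight is $|V|\Delta|M|+\Delta\iota(M)+g(M)$. So a heaviest matching covering $V$ restricts to a canonical matching.

Suppose that $M$ and $M'$ are canonical and $u_p(M')>u_p(M)$, and take a chain $C$ from $p$. Both $M\oplus C$ and $M'\oplus C$ are maximum matchings. Together they have $2\iota(M)$ internal edges, so each has $\iota(M)$. Lemma 3.2 now contradicts the choice of $M$ or of $M'$.

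Finally, all outcomes available to the IA at the profile of $M$ have size $\nu$ and $\iota(M)$ internal edges, and $M$ is one of them. The IA maximizes $g$ among these, so its outcome is canonical. $\square$

**Theorem 3.4** *Consider $N$-KEG with an index rule, and let $M$ be a canonical matching.*

*i. For every player graph, a deviation from $(M^1,\dots,M^N)$ gives player $p$ at most $u_p(M)+|M^p|\le\frac32u_p(M)$.*

*ii. If the player graph is bipartite, then $(M^1,\dots,M^N)$ is a SWE. In this case, a SWE can thus be computed in polynomial time.*

**Proof.** Let $M'$ be the outcome after a deviation of $p$, so that $M\oplus M'\subseteq E^p\cup E^I$.

*i.* If $p$ gains more than $|M^p|$, Lemma 3.1 gives a chain $C$ from $p$ that contains no internal edge of $M$. Since $\iota(M\oplus C)\le\iota(M)$, the chain contains no internal edge at all. Thus $g(M\oplus C)\le g(M)$. Moreover, the IA could have produced $M'\oplus C$ instead of $M'$, so $g(M'\oplus C)\le g(M')$. This contradicts Lemma 3.2.

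*ii.* Fix a bipartition of the player graph, and let $L$ consist of the nodes of all players in the class of $p$. Suppose that $p$ gains, and let $C=(P_1,\dots,P_r)$ be a chain from $p$ to some $q$.

If $P_i$ starts in $L$, then all its even nodes lie in $L$. Otherwise, by Lemma 2.1, an initial part of $P_i$ would give a maximum matching with more internal edges than $M$. By induction on $i$, all even nodes of $C$ lie in $L$. Lemma 2.1 gives $\iota(M\oplus C)=\iota(M)$, and hence $g(M\oplus C)\le g(M)$.

Let $x$ be the last even node of $C$ that belongs to $V^p$, say on $P_i$. It is not the end of $P_i$, since $p_i\ne p$. Let $C'$ consist of the part of $P_i$ from $x$ onwards, together with $P_{i+1},\dots,P_r$.

We claim that $C'$ has only external edges. Every edge has an even end, so only the first edge $xy$ could lie in $E^p$. In that case the node after $y$, which is not in $V^p$, would be joined to $y\in L$ by an external edge. It would be an even node outside $L$, which is impossible.

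Thus the IA could have produced $M'\oplus C'$, which moves one unit of utility from $p$ to $q$. Hence $g(M'\oplus C')\le g(M')$, and Lemma 3.2 is again contradicted. $\square$

### 3.2 Games without a pure Nash equilibrium

**Example 3.5** Let $k\ge1$. Each of two players $p\in\{A,B\}$ owns the seven nodes
$$h^p,\quad c^p,\ x_0^p,\ x_1^p,\quad d^p,\ y_0^p,\ y_1^p .$$
For $i\in\{0,1\}$ and $\{p,q\}=\{A,B\}$, there are

- internal edges $c^px_i^p$ and $d^py_i^p$;
- external edges $y_i^px_i^q$ and $y_i^ph^q$.

There are $2k-1$ further players, each owning one of the nodes $z_1,\dots,z_{2k-1}$. The remaining edges form the path
$$Z=(h^B,z_{2k-1},\dots,z_1,h^A),$$
which has an odd number of nodes. The player graph is a cycle of length $2k+1$. For $k=1$, there are three players and 15 nodes.

**Lemma 3.6** *Under any rule, every NE of Example 3.5 gives utility 7 to both $A$ and $B$.*

**Proof.** Fix a strategy of $B$. In each reply below, $A$ matches both $c^A$ and $d^A$ internally. She leaves to the IA the node $h^A$, one $x$-node and one $y$-node.

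**Case 1:** $B$ matches both $c^B$ and $d^B$. Say that she uses $c^Bx_j^B$ and leaves $y_i^B$. Let $A$ leave $x_i^A$ and $y_j^A$. The edges available to the IA form the path $(y_j^A,Z,y_i^B,x_i^A)$, which has a perfect matching. So $A$ receives 7.

**Case 2:** $B$ does not match $d^B$. She then leaves $y_0^B$, $y_1^B$ and some $x_j^B$. Let $A$ leave $x_1^A$ and $y_j^A$. The edges $x_1^Ay_1^B$ and $y_j^Ax_j^B$, together with a perfect matching of the path $(Z,y_0^B)$, cover every node incident with an available edge. Every maximum matching of the IA therefore does so too, and $A$ receives 7.

**Case 3:** $B$ matches $d^B$ but not $c^B$. Say that she leaves $y_i^B$. Let $A$ leave $x_i^A$ and $y_0^A$. The available edges form the path $(x_0^B,y_0^A,Z,y_i^B,x_i^A)$. The IA misses exactly one of its nodes, so $A$ receives at least 6.

By symmetry, in a NE each of $A$ and $B$ receives at least 6, and receives 7 unless the other plays as in Case 3.

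Suppose that $B$ plays as in Case 3. Then $c^B$ stays exposed, so $B$ receives less than 7, and $A$ must also play as in Case 3. Thus $A$ uses an edge $d^Ay_l^A$. Now $x_l^B$ stays exposed as well, so $B$ receives at most 5, a contradiction. The same argument applies to $A$, so neither plays as in Case 3. $\square$

**Theorem 3.7** *For $k=1$, Example 3.5 has no NE under any rule. For $k\ge2$, it has no NE under any priority rule in which $A$ has the lowest priority.*

**Proof.** By Lemma 3.6, the outcome of a NE covers the eight nodes $h^p,x_0^p,x_1^p,d^p$, $p\in\{A,B\}$. Their neighbors are the six nodes $c^p,y_0^p,y_1^p$, together with $z_1$ and $z_{2k-1}$. For $k=1$ these are only seven nodes, a contradiction.

For $k\ge2$, the outcome must contain $h^Az_1$ and $h^Bz_{2k-1}$. The nodes $z_2,\dots,z_{2k-2}$ are odd in number, so one of them is exposed. Let $z_j$ be the first such node. Then $(z_j,z_{j-1},\dots,z_1,h^A)$ is a route of external edges. Switching along it moves one unit of utility from $A$ to a player of higher priority, contrary to the rule. $\square$

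The first assertion is a counterexample to [4, Theorem 1.2]. Combining Theorems 3.4 and 3.7 gives the exact range of the existence theorem for priority rules.

**Corollary 3.8** *Fix a graph $\Pi$ on the players and a priority rule. If $\Pi$ is bipartite, every instance whose player graph is contained in $\Pi$ has a SWE. Otherwise, some such instance has no NE.*

**Proof.** The first claim is Theorem 3.4. For the second, place Example 3.5 on an odd cycle of $\Pi$, taking as $A$ the player of lowest priority on that cycle. $\square$

## 4 Dominant equilibria for two players

From now on there are two players, $A$ and $B$, and $q$ denotes the opponent of $p$. Every external edge gives one unit to each player, so the rule of the IA does not affect utilities.

Call a matching $M$ *$p$-stable* if $u_p(M')\le u_p(M)$ for every matching $M'$ with $M'\cap E^q=M^q$. For fixed internal edges, the IA maximizes both utilities. Hence the outcome of a NE is $A$-stable and $B$-stable. Conversely, a matching $M$ with both properties yields a NE $(M^A,M^B)$ with the utilities of $M$ (cf. [5, Lemma 2.2]).

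Our aim is to merge an $A$-stable matching and a $B$-stable matching into one SWE. Section 4.1 collects facts on stability, and Section 4.2 gives the algorithm.

### 4.1 Stable maximum matchings

A *$p$-route* is a route that starts in $V^p$ and has no edge in $E^q$. It is a *$p$-raid* if its last node is its only even node in $V^q$. An exposed node of $p$ is *settled* if no $p$-raid starts there or, equivalently, if all $p$-routes from it end in $V^p$. Switching along a $p$-raid keeps $M^q$ and raises $u_p$ by one. By Lemma 2.1, it also raises $\iota$ by one.

A maximum matching $M$ is $p$-stable if and only if all exposed nodes of $p$ are settled. Indeed, if $M'$ violates stability, some component of $M\oplus M'$ raises $u_p$. It cannot be an augmenting path, so it is a $p$-route ending in $V^q$. This criterion is a case of [5, Theorem 4.2].

Routes can be found in polynomial time. For an exposed $v\in V^p$ and a node $z\in V(M)\setminus V(M^q)$, a $p$-route from $v$ to $z$ exists exactly when $(V(M)\cup\{v\})\setminus(V(M^q)\cup\{z\})$ has a perfect matching avoiding $E^q$. The symmetric difference of that matching with $M\setminus M^q$ contains the route.

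**Lemma 4.1** *Given a $p$-stable matching $M_0$, a $p$-stable maximum matching covering $V(M_0)$ can be computed in polynomial time.*

**Proof.** Define $\phi(M)=u_p(M)+|V(M^q)\cap V(M_0^q)|$, which is a sum of edge weights. We claim that $M_0$ maximizes $\phi$ over all matchings. Given $M$, delete $M^q$ and the external edges meeting $V(M_0^q)$, and then add $M_0^q$. Player $p$ loses at most $|V(M_0^q)\setminus V(M^q)|$ units and, by stability, ends with at most $u_p(M_0)$. This says that $\phi(M)\le\phi(M_0)$.

Compute a matching $M$ that maximizes $(|M|,\phi(M),|V(M)\cap V(M_0)|)$ lexicographically. A $p$-raid would raise $\phi$, so $M$ is $p$-stable.

Suppose that $M$ exposes some $v\in V(M_0)$. The component $P$ of $M\oplus M_0$ at $v$ is a route for $M$ ending outside $V(M_0)$, and
$$\phi(M\oplus P)-\phi(M)=\phi(M_0)-\phi(M_0\oplus P)\ge0 .$$
So $M\oplus P$ is lexicographically better than $M$, a contradiction. $\square$

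The next two lemmas identify changes under which a settled node stays settled.

**Lemma 4.2** *Let $M$ be a maximum matching, let $v\in V^B$ be exposed, and let $W\subseteq V^B$ contain the ends of all $B$-routes from $v$. Let $P$ be a route with another origin. Suppose that every node of $Y$ on $P$ with a neighbor in $W$ is covered in $M\oplus P$ by an edge of $E^A$. Then $v$ is settled in $M\oplus P$.*

**Proof.** Let $R$ be a $B$-route from $v$ for $M\oplus P$, and suppose that it meets $P$. By Property 2.3, applied to $R$ and the reverse of $P$, it first does so at a node $y\in Y$. The part of $R$ before $y$ is a $B$-route for $M$, so $y$ has a neighbor in $W$. Since $y$ is odd, $R$ continues along its matching edge. That edge lies in $E^A$, a contradiction.

Hence $R$ avoids $P$. It is therefore a $B$-route for $M$, and it ends in $W$. $\square$

**Lemma 4.3** *Let $M$ be a maximum matching and let $v$ be a settled node of $B$. If $P$ is an $A$-raid, or a route that is an initial part of a $B$-raid, then $v$ is settled in $M\oplus P$.*

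**Proof.** We apply Lemma 4.2, with $W$ the set of ends of $B$-routes from $v$. Let $y\in Y$ lie on $P$ and have a neighbor in $W$, and let $yx\in M$. If $yx\notin E^A$, then some $B$-route from $v$ contains $y$ followed by $x$: take one ending at a neighbor of $y$, and extend it unless it already contains $y$.

Let $P$ be an $A$-raid. If $y\in V^B$, then $yx$ is external and $x\in V^A$, so $v$ would not be settled. Thus $y\in V^A$. Its new partner is its predecessor on $P$, which is also in $V^A$, as required.

Let $P$ be part of a $B$-raid. Then $yx\notin E^A$, so a $B$-route from $v$ meets the raid. Follow this route to the first common node, which lies in $Y$ and is odd on both, and continue along the raid. This gives a $B$-route from $v$ to $V^A$, a contradiction. So no such $y$ exists. $\square$

### 4.2 Computation of a dominant SWE in polynomial time

Fix an $A$-stable maximum matching $F$. We measure progress by counting how many of the obstacles that stop $A$ in $F$ are present in the current matching.

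Let $T\subseteq V^A\cap D$ be the set of ends of $A$-routes for $F$. Call a block *marked* if it meets $T$. By Property 2.3, the $F$-base of a marked block lies in $T$. Let $S$ be the set of nodes of $V(F^B)$ with a neighbor in $T$. Each node of $S$ lies in $Y$ or in a marked block.

A matching *holds* $s\in S$ if it covers $s$ by an edge of $E^B$ which, in case $s\in D$, lies inside the block of $s$. In particular, $F$ holds all of $S$. Our potential, ordered lexicographically, is
$$\Psi(M)=\bigl(\text{number of nodes of } S\text{ held by }M,\ \iota(M)\bigr).$$

**Lemma 4.4** *Every route for $F$ from $V^A$ to $V^B$ has an odd node $s\in S$ such that all even nodes before $s$ lie in $T$.*

**Proof.** Since $F$ is $A$-stable, the route has an edge in $E^B$. Let $s$ be the first end of the first such edge. All even nodes up to $s$ are ends of $A$-routes, so they lie in $T$. As $s\in V^B$, it is odd. The edge therefore belongs to $F$, and $s\in S$. $\square$

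A *transfer* from a maximum matching $M$ is a $B$-stable maximum matching $M'$ such that
$$u_A(M')=u_A(M)-1\qquad\text{and}\qquad\Psi(M')>\Psi(M).$$
We construct transfers in two situations.

**Lemma 4.5** *Let $M$ be a maximum matching in which at most one exposed node of $B$ is unsettled. If there is such a node, or if some $B$-route meets a marked block, then a transfer from $M$ can be computed in polynomial time.*

**Proof.** Take a $B$-raid if one exists, and otherwise a $B$-route meeting a marked block. Stop it at the first even node $b$ that lies in $V^A$ or in a marked block. Call the resulting route $P$, and put $M^+=M\oplus P$.

No held node is lost. Indeed, $b$ is the only node of $P$ that can lie in a marked block. If it does, it is the base, so $M$ does not hold it. Any other node of $S$ on $P$ lies in $Y$ and becomes matched to its predecessor, which is in $V^B$.

Every exposed node of $B$ other than $b$ is settled in $M^+$. If we started from a raid, this is Lemma 4.3. Otherwise $M$ is $B$-stable, and so is $M^+$, which has the same edges in $E^A$ and the same value of $u_B$.

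**Case 1:** $b\in V^A$. Then $P$ is a $B$-raid, so $\iota$ increases and $M^+$ is a transfer.

**Case 2:** $b\in V^B$. Then $b$ is the exposed base, for $M^+$, of a marked block $K$. Obtain $M'$ from $M^+$ by replacing its edges inside $K$ with those of $F$. This covers $b$ and exposes the $F$-base $t\in T$ of $K$. Routes from the other exposed nodes cannot enter $K$, so they are unaffected, and $M'$ is $B$-stable.

The matching $M'$ holds all of $S\cap K$, so it remains to show that $M^+$ does not. Inside $K$, the set $F\oplus M^+$ contains an alternating path of even length from $t$ to $b$. Append it to an $A$-route for $F$ ending at $t$, which meets $K$ only in $t$. The result is a route for $F$ from $V^A$ to $V^B$. Let $s$ be the node given by Lemma 4.4. Its $F$-edge lies in $E^B$, so $s$ is on the appended part. Thus $s\in K$, and $M^+$ matches it to a node of $T$. Hence $M^+$ does not hold $s$. $\square$

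In the remaining situation we move towards $F$ along a path, which we reroute at its last contact with the routes of $B$. A rerouting at a last intersection also appears in [5, Algorithm 4.1.1].

**Lemma 4.6** *Let $M$ be a $B$-stable maximum matching with $u_A(M)>u_A(F)$, and suppose that no $B$-route meets a marked block. Then a transfer from $M$ can be computed in polynomial time.*

**Proof.** Let $W\subseteq V^B$ be the set of ends of $B$-routes for $M$. Since $u_A(M)>u_A(F)$, some component $Q$ of $M\oplus F$ is a route for $M$ from $V^B$ to $V^A$. Call a node of $Y$ on $Q$ *critical* if it has a neighbor in $W$ and at least one of its two edges on $Q$ is outside $E^A$.

*Construction.* If no node is critical, let $x$ be the origin of $Q$ and let $P=(x)$. Otherwise, let $y$ be the last critical node and let $x$ be its successor on $Q$, so that $yx\in M$. Choose a $B$-route $P_0$ whose last node $b$ is its first even node adjacent to $y$. It contains neither $y$ nor $x$. Let $P=(P_0,y,x)$. In both cases, let $Q'$ be the part of $Q$ from $x$ onwards.

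The paths $P$ and $Q'$ meet only in $x$. Indeed, a node of $Y$ on both $P_0$ and $Q'$ would have a neighbor in $W$ and an $M$-edge outside $E^A$, so it would be critical and later than $y$. Each block visited by $Q'$ can be entered only from $y$ or from a node of $Y$ on $Q'$, so $P_0$ avoids these blocks too.

Therefore $Q'$ is a route for $M^+=M\oplus P$. The matching $M'=M^+\oplus Q'$ is maximum, and $u_A(M')=u_A(M)-1$.

*Stability.* We claim that every $B$-route $R$ for $M^+$ with origin other than $x$ ends in $W$. This is clear if no node is critical. Otherwise put $M_1=M\oplus P_0$, which is $B$-stable and exposes $b$. If $R$ avoids $y$, it is a $B$-route for $M_1$. If it contains $y$, it continues to $b$, and its part from $b$ onwards is a $B$-route for $M_1$. Either way, the end $z$ of $R$ is the end of a $B$-route $R_1$ for $M_1$, so $z\in V^B$.

The maximum matching $M_2=M_1\oplus R_1$ exposes $z$ and agrees with $M$ on $E^A$. Moreover, $V(M_2)\setminus V(M)\subseteq V^B$. So either $M$ exposes $z$, or the component of $M\oplus M_2$ at $z$ is a $B$-route for $M$ ending at $z$. In both cases $z\in W$, which proves the claim.

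No node of $Q'$ is critical. Hence Lemma 4.2, applied to $M^+$ and $Q'$, shows that all exposed nodes of $B$ are settled in $M'$.

*Potential.* A node of $S$ on $P$ other than $x$ lies in $Y$, because $P_0$ avoids marked blocks. It is matched by $M'$ to a node of $W$, so it is held. Every node of $S$ on $Q'$ receives its $F$-edge, so it is held too. Thus no held node is lost.

Apply Lemma 4.4 to the reverse of $Q$. We obtain an odd node $s\in S$ such that all even nodes of $Q$ after $s$ lie in $T$. In particular, $M$ matches $s$ to a node of $T$ and does not hold it. It suffices to show that $s$ lies on $Q'$.

If not, then $y$ exists and either equals $s$ or comes after it. Hence $x\in T\subseteq V^A$. Also $y\in V^B$. This is clear if $y=s$. Otherwise both neighbors of $y$ on $Q$ lie in $T$, and it follows because $y$ is critical. Consequently $P$ is a $B$-route ending in $V^A$, contrary to the $B$-stability of $M$. $\square$

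We can now state the algorithm.

---

**Algorithm 4.2.1** Computation of a SWE with guaranteed utilities

**Input:** a $B$-stable matching $M_0$, an $A$-stable matching $F_0$, and integers $k_A\le u_A(M_0)$ and $k_B\le u_B(F_0)$ with $k_A+k_B\le2\nu$

**Output:** a SWE with utilities at least $k_A$ and $k_B$

1. Apply Lemma 4.1 to $M_0$ and $F_0$, obtaining maximum matchings $M$ and $F$.
2. While $u_B(M)<k_B$, replace $M$ by a transfer.
3. If $M$ is $A$-stable, return $(M^A,M^B)$.
4. Replace $M$ by $M\oplus P$ for an $A$-raid $P$.
5. If $M$ is not $B$-stable, replace $M$ by a transfer.
6. Go to step 2.

---

**Theorem 4.7** *In 2-KEG, let a $B$-stable matching $M_0$ and an $A$-stable matching $F_0$ be given. For all integers $k_A\le u_A(M_0)$ and $k_B\le u_B(F_0)$ with $k_A+k_B\le2\nu$, Algorithm 4.2.1 computes in polynomial time a SWE that gives $A$ at least $k_A$ and $B$ at least $k_B$.*

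**Proof.** We show that, whenever the condition of step 2 is tested, $M$ is a $B$-stable maximum matching with $u_A(M)\ge k_A$. By Lemma 4.1 this holds initially, and also $u_B(F)\ge k_B$.

If $u_B(M)<k_B$, then
$$u_A(M)>2\nu-k_B\ge\max\{k_A,\,u_A(F)\}.$$
So Lemma 4.5 or Lemma 4.6 provides a transfer, and the invariant is kept.

Step 4 raises $u_A$ by one and exposes one new node of $B$. By Lemma 4.3, the other exposed nodes of $B$ remain settled. If step 5 needs a transfer, Lemma 4.5 therefore provides one, and $u_A$ returns to its value before step 4. The invariant is kept again.

It follows that the output is a SWE with the required utilities. Every transfer increases $\Psi$. So does step 4, which keeps $M^B$ and raises $\iota$. Since $\Psi$ takes at most $(|V|+1)^2$ values, the algorithm stops after at most that many updates, each of which takes polynomial time. $\square$

**Corollary 4.8** *Given any NE of 2-KEG, one can compute in polynomial time a SWE in which neither player is worse off.*

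**Proof.** Let $M_0=F_0$ be the outcome of the NE, and let $k_A$ and $k_B$ be its utilities. $\square$

## 5 The Pareto frontier for two players

Define
$$\bar u_p=\max\{u_p(M): M\text{ is a } q\text{-stable matching}\}.$$
This is the utility that $p$ obtains if she commits to a strategy first and her opponent chooses, among her best replies, one most favorable to $p$. The *Pareto frontier* is the set of utility pairs of NE that are not dominated by the utility pair of another NE.

**Theorem 5.1** *In 2-KEG, both the Pareto frontier and the set of utility pairs of SWE are equal to*
$$\{(k,\,2\nu-k):\ k\in\mathbb Z,\ \ 2\nu-\bar u_B\le k\le\bar u_A\}.$$

**Proof.** The utilities of a SWE have the largest possible sum, $2\nu$, so they are undominated. By Corollary 4.8, every other NE is dominated. Thus the first two sets coincide.

The outcome of a SWE is stable for both players, so $u_A\le\bar u_A$ and $u_B\le\bar u_B$. Its utility pair therefore lies in the displayed set. Conversely, let $k$ be in the stated range. Choose $M_0$ and $F_0$ attaining $\bar u_A$ and $\bar u_B$, and apply Theorem 4.7 with $k_A=k$ and $k_B=2\nu-k$. $\square$

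One point of the frontier is easy to find, by Theorem 3.4. So is any point between two given SWE, by Theorem 4.7. The endpoints are harder. Our reduction adapts the standard use of cliques to encode small dependent sets of a transversal matroid (see [8]).

**Theorem 5.2** *It is NP-complete to decide whether a 2-KEG instance has a SWE covering all nodes of $A$. The same holds with NE in place of SWE. In particular, computing $\bar u_A$ is NP-hard.*

**Proof.** Stability can be checked by weighted matching, so both problems are in NP. By Theorem 5.1, both ask whether some $B$-stable matching covers $V^A$.

We reduce from the NP-complete problem of deciding whether a graph $\Gamma$ has a clique on $t$ nodes [6]. Let $\Gamma$ have node set $U$ and $m$ edges, and put $k=\binom t2$. We may assume that $t\ge4$ and $m\ge k$.

Player $A$ owns a node $a$, a node $a_e$ for each edge $e$ of $\Gamma$, and a set $X$ of $m-k$ nodes. Player $B$ owns $U$, a set $X'$ of $k-t-1$ nodes, and two nodes $h$ and $c$. Each $a_e$ is adjacent to the two ends of $e$ and to all of $X\cup X'\cup\{h\}$. The only other edges are $hc$ and $ca$.

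Let $M$ cover $V^A$. It contains $ca$, and it matches $X$ to all but $k$ of the nodes $a_e$. Let $Z$ be the set of these $k$ nodes. They are matched externally, so $u_B(M)=k+1$. Let $\mu(Z)$ be the size of a maximum matching between $Z$ and $U$.

Against $M^A$, player $B$ gets at most $k+1$ without the edge $hc$. With this edge, her best utility is
$$2+\min\{k,\ \mu(Z)+k-t-1\}.$$
Hence $M$ is $B$-stable if and only if $\mu(Z)\le t$.

If $Z$ corresponds to the edges of a $t$-clique, then $\mu(Z)=t$, and $Z$ can be matched into $U\cup X'\cup\{h\}$. This yields a $B$-stable matching covering $V^A$.

Conversely, suppose that $|Z|=k$ and $\mu(Z)\le t$. By König's theorem, the bipartite graph between $Z$ and $U$ has a vertex cover of size at most $t$. Say that it has $s$ nodes in $U$. All but at most $t-s$ of the edges represented by $Z$ have both ends among these $s$ nodes. Therefore
$$\binom t2\le\binom s2+t-s,\qquad\text{that is,}\qquad t(t-3)\le s(s-3).$$
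Since $0\le s\le t$ and $t\ge4$, this forces $s=t$. All $k$ edges then lie on $t$ nodes and form a clique. $\square$

## 6 Conclusions

Under index rules, social welfare equilibria exist and can be computed in polynomial time whenever the player graph is bipartite. Under priority rules, no other player graph guarantees even a pure equilibrium, and with three players there are instances that no tie-breaking rule can repair. For two players, any equilibrium can be improved to a social optimum in polynomial time. The Pareto frontier is the integer segment between the two commitment values, and its endpoints are NP-hard to compute.

Our dominance and frontier results are proved only for two players, and it is open whether they have analogues for all bipartite player graphs. It is also open whether a rule other than a priority rule can guarantee equilibria when the player graph is an odd cycle of length at least five, and whether the factor $3/2$ of Theorem 3.4 can be lowered.
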